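# The Exact Breakdown Point of Expressed Variance for Isotropic Signals in Contaminated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Xu, Mannor and Yan report that online robust PCA keeps a positive expressed variance with 50% outliers, and describe 50% as the limit for every method. We determine the limit in their noisy model when the outliers are unrestricted and the $d$ signal components have a common strength $s$. For every spherically symmetric signal $x$ with finite moments, it equals
$$1-\mathbb E\|n\|^d\big/\,\mathbb E\|sx+n\|^d,\qquad n\sim\mathcal N(0,I_d).$$
For Gaussian signals this is $1-(1+s^2)^{-d/2}$, which can lie on either side of 50%. Above this fraction, no algorithm keeps the expressed variance bounded away from zero with probability tending to one. Below it, an algorithm supplied with bounds on the signal size does so, in time polynomial in the ambient dimension when the other parameters are fixed. We also find the threshold for each principal angle and each number of output components. The main tool is a sharp, distributional form of Gordon's escape theorem.

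## 1 Introduction

This paper asks how many outliers any Principal Component Analysis (PCA) method can withstand. Feng et al. [1] study a stream that mixes outliers with noisy observations of a $d$-dimensional signal. They score an estimate by its expressed variance (E.V.), the share of signal energy it captures. Following [2], they say that a method has not broken down while its E.V. has a positive lower bound. Both papers state that no breakdown point exceeds 50%.

The usual reason is that a majority of outliers can imitate a second signal. This prevents identification of the true subspace, but one output can still overlap both candidates. To force the E.V. to zero, the outliers must imitate so many subspaces that *every* output is orthogonal to one of them. The breakdown point is determined by the cheapest such family.

For isotropic signals, we show that a cheapest family consists of all $d$-dimensional subspaces of one $2d$-dimensional space. Its cost is easy to compute. The difficulty is to exclude every competitor, including disconnected families in arbitrarily high dimension. We do so through an exact identity for Gaussian suprema. The identity also gives the optimal constant relating Gelfand widths to Gaussian width, and a waist inequality with no topological hypothesis.

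We then attain the threshold algorithmically. Given bounds on the signal size, our procedure reads one batch, so its storage does not grow with the stream. It needs no initial estimate, and its E.V. bound is independent of the ambient dimension.

## 2 Related Work

Most robust PCA guarantees concern a minority of outliers. Chen et al. [4] obtain minimax rates under Huber contamination. Diakonikolas et al. [3] obtain nearly optimal error with nearly linear memory for a small constant outlier fraction. A majority can be handled by assuming that outliers are in general position [6], or by returning a list of subspaces [7]. Han et al. [5] define breakdown through the largest and the smallest principal angle, and bound both for winsorized PCA. None of these works determines the optimal breakdown point of the E.V.

The closest geometric result is due to Gordon [8]. It implies that a subset of the sphere meeting every subspace of codimension $m-1$ has Gaussian width at least $\mathbb E\chi_{m-1}$. We replace $m-1$ by the optimal value $m$ and compare entire distributions. Both changes are needed here. For one component, Gordon's bound is merely the width of a single direction. Exact chi-square mixture formulas are known for convex cones [9], and recent estimates for random sections of convex bodies appear in [10].

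Gromov's waist theorem [11] bounds the neighbourhoods of some fibre of a continuous map. For sets known only to meet every great subsphere of a given dimension, Crofton's formula bounds the Hausdorff measure [12]. We bound all their neighbourhoods.

Several ingredients are borrowed. The cost of a family is its Shtarkov integral [13], and our hard instance extends the two-point contamination argument used in [4]. Lemma 1 uses the level-crossing idea of Kac and Rice. Our dimension reduction combines spectral filtering [14] with Hermite moment matrices [15]. A similar combination appears in [16].

## 3 The Algorithm

### 3.1 Problem Setup

As in [1], an authentic sample is $z=Ax+n\in\mathbb R^p$ with independent noise $n\sim\mathcal N(0,I_p)$. The law $\mu$ of $x\in\mathbb R^d$ is spherically symmetric, with identity covariance and finite moments of all orders. We assume that the signal is *isotropic*: all $d$ singular values of $A$ equal $s>0$. The law of $z$ then depends on $A$ only through its range $U$, and we denote it by $P_U$.

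A sample of size $T$ is *$\lambda$-contaminated* if it contains $\lceil(1-\lambda)T\rceil$ i.i.d. authentic points. The other points and the order are arbitrary, and may depend on the authentic points.

An algorithm returns a $k$-dimensional subspace $W$. Write $\Pi$ for orthogonal projection, and let $c_1\ge c_2\ge\cdots$ be the singular values of $\Pi_W\Pi_U$. Then
$$\mathrm{E.V.}=\|\Pi_WA\|_F^2/\|A\|_F^2=\tfrac1d\textstyle\sum_l c_l^2 .$$
Throughout, we fix $1\le i\le\min(k,d)$, put
$$r=k-i+1,\qquad m=d+r,$$
and assume $p\ge m$.

**Definition 1** (Optimal breakdown point). *A fraction $\lambda$ is tolerable if, for some $\eta>0$, some algorithm achieves $\Pr(c_i>\eta)\to1$ as $T\to\infty$, uniformly over $U$ and the outliers. The supremum of the tolerable fractions is $\lambda^*_{k,i}$.*

The E.V. criterion of [1] is the case $k=d$, $i=1$.

Our algorithm needs $(\mu,s)$ only as a lower bound on the signal. Given $\bar s\ge s$, call a signal $\xi$ *admissible* if it is spherically symmetric in $U$, its norm stochastically dominates $s\|x\|$, and $\mathbb E\|\xi\|^2\le\bar s^2d$. The guarantee holds for $z=\xi+n$ with any admissible $\xi$.

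### 3.2 The Estimator

Let $h_l$ be the orthonormal Hermite polynomials. Let $H_l(y)$ be the symmetric tensor with $\langle H_l(y),u^{\otimes l}\rangle=h_l(u^Ty)$ for unit $u$. Stack $H_0,\dots,H_{2\nu}$ into a vector $H$. Under the standard Gaussian law, $\mathbb E HH^T\preceq I$.

For a finite family $\mathcal T$ of $d$-dimensional subspaces and $X\in\mathcal T$, define the cell
$$C_X^{\mathcal T}=\{y:\|\Pi_Xy\|>\|\Pi_{X'}y\|\ \text{ for all }X'\in\mathcal T\setminus\{X\}\}.$$
The distance between subspaces is $\|\Pi_X-\Pi_{X'}\|$. The constants below are specified in the proofs and do not depend on $p$.

---
**Algorithm 1**

**Input:** a batch $y_1,\dots,y_b$, the fraction $\alpha=1-\lambda$, and constants $\nu,B,\tau,\delta,L,\epsilon$.

1. Set all weights $\omega_j=1$. While $\frac1b\sum_j\omega_jH(y_j)H(y_j)^T$ has an eigenvalue above $B$:
   - take a leading unit eigenvector $f$ and put $\sigma_j=(f^TH(y_j))^2$;
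   - multiply each $\omega_j$ by $1-\sigma_j/\sigma_{\max}$, where $\sigma_{\max}=\max_{j:\omega_j>0}\sigma_j$.
2. Flatten $\bar H_l=\frac1b\sum_j\omega_jH_l(y_j)$ into a $p\times p^{l-1}$ matrix. Let $V$ be spanned by the eigenvectors of $\sum_{l=1}^{2\nu}\bar H_l\bar H_l^T$ with eigenvalue above $\tau^2$. Enlarge $V$ to dimension $m$ if necessary.
3. Take a $\delta$-net $\mathcal G$ of the $d$-dimensional subspaces of $V$. Accept $X\in\mathcal G$ if, whenever $X\in\mathcal T\subseteq\mathcal G$ and $|\mathcal T|\le L$, the fraction of the batch in $C_X^{\mathcal T}$ is at least $\alpha P_X(C_X^{\mathcal T})-\epsilon$.
4. From a $\delta$-net of the $(m-1)$-dimensional subspaces of $V$, choose $W'$ to maximize $\min_v\|\Pi_{W'}v\|$. Here $v$ ranges over the unit vectors of accepted subspaces.

**Return** any $k$-dimensional subspace $W\subseteq W'$.

---

Steps 1 and 2 place the signal near a space of bounded dimension. Step 3 keeps the subspaces that could account for an $\alpha$ fraction of the batch. Step 4 finds one output that overlaps all of them.

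## 4 Main Results

With $n'\sim\mathcal N(0,I_d)$ independent of $x$, define
$$M_r=\frac{\mathbb E\|sx+n'\|^r}{\mathbb E\|n'\|^r}.$$

**Theorem 1** (Exact Breakdown Point). *In the setting of Section 3.1,*
$$\lambda^*_{k,i}=\lambda^*:=1-1/M_r .$$
*More precisely:*

*(a) Let $\lambda>\lambda^*$ and $\eta>0$. There is $\pi_\eta>0$, independent of $p$ and $T$, with the following property. For every algorithm, possibly randomized, there are a subspace $U$ and a $\lambda$-contaminated sample of size $T$ from $P_U$ for which*
$$\Pr(c_i\le\eta)\ge\pi_\eta-e^{-2(\lambda-\lambda^*)^2T}.$$

*(b) Let $\lambda<\lambda^*$. There are $\eta,C>0$, depending only on $\mu,s,\bar s,d,k,i,\lambda$, with the following property. For every admissible signal and $\kappa\in(0,1)$, Algorithm 1 on a $\lambda$-contaminated batch of size $b\ge p^C/\kappa$ achieves $c_i\ge\eta$ with probability at least $1-\kappa$. It uses $\mathrm{poly}(b)$ arithmetic operations and eigendecompositions.*

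**Remark 1.** Theorem 1 has the following consequences.

1. The optimal breakdown point of the E.V. with $d$ components is $1-1/M_d$. It tends to $0$ as $s\to0$ and to $1$ as $s\to\infty$.
2. For Gaussian signals, $\lambda^*_{k,i}=1-(1+s^2)^{-(k-i+1)/2}$. Each extra output component divides the required authentic fraction by $\sqrt{1+s^2}$.
3. For $k=d=2$, the E.V. threshold is $s^2/(1+s^2)$ for every $\mu$.

Part (b) rests on a geometric statement. For a compact set $K\subseteq S^{p-1}$, put $N_K(y)=\max_{v\in K}|v^Ty|$, with $N_\emptyset=0$. Let $g,w_1,w_2,\dots$ be independent standard Gaussian vectors.

**Theorem 2** (Sharp Escape Theorem). *Let $K\subseteq S^{p-1}$ be nonempty and compact. Let $D$ be the least $j$ with $K\cap w_1^\perp\cap\dots\cap w_j^\perp=\emptyset$. For all $t\ge0$,*
$$\Pr(N_K(g)>t)\ \ge\ \sum_{j=1}^p\Pr(D=j)\Pr(\chi_j>t).$$
*In particular, for any $1\le m\le p$, if $K$ meets every linear subspace of codimension $m-1$, then $N_K(g)$ stochastically dominates $\chi_m$.*

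Equality holds when $K$ is the unit sphere of a subspace.

**Corollary 1.** *Let $1\le m\le p$.*

*(a) Every origin-symmetric compact convex set $\mathcal B\subset\mathbb R^p$ has a central section of codimension $m-1$ with circumradius at most $\mathbb E\max_{v\in\mathcal B}v^Tg\,/\,\mathbb E\chi_m$.*

*(b) Suppose that a compact set $K=-K\subseteq S^{p-1}$ meets every linear subspace of codimension $m-1$. For every $t>0$, its $t$-neighbourhood in $S^{p-1}$ has at least the volume of the $t$-neighbourhood of a great subsphere $S^{m-1}$.*

Part (a) is an equality for an $m$-dimensional Euclidean ball.

**Discussion on the assumptions.** The theorems of [1] assume a suitable initial estimate and allow an angular restriction $\Gamma_o$ on the outliers. Theorem 1(a) concerns unrestricted outliers and algorithms whose initialization comes from the data. It rules out confidence tending to one, but does not rule out success with a fixed probability.

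The margin $\eta$ in part (b) can be very small and the exponent $C$ very large. High accuracy is impossible above 50% in any case. For $k=d$, the E.V. values of one output on two orthogonal subspaces sum to at most one.

We do not determine the threshold for unequal singular values. For a Gaussian signal with singular values $s_1\ge\dots\ge s_d=s$, the authentic density is at least $\beta$ times that of $P_U$, where $\beta=\prod_l\sqrt{(1+s^2)/(1+s_l^2)}$. Counting the remainder as outliers shows that $\lambda$ is tolerable whenever $(1-\lambda)\beta>1/M_r$.

## 5 Proof of the Results

We first show that minimizing a Gaussian supremum along a random line removes exactly one degree of freedom. Iteration gives Theorem 2. It follows that a family which defeats every output needs more probability mass than the data contain. This section states the lemmas, and the supplementary material below gives all proofs.

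**Lemma 1.** *Let $K\subseteq S^{p-1}$ be nonempty and compact. Let $g,w\sim\mathcal N(0,I_p)$ and $\zeta\sim\mathcal N(0,1)$ be independent, and put $\rho=\min_{t\in\mathbb R}N_K(g+tw)$. Then*
$$N_K(g)^2\overset{d}{=}\rho^2+\zeta^2 .$$

To connect this with PCA, define
$$\ell(t)=\mathbb E\big[e^{-s^2\|x\|^2/2}\cosh(stx_1)\big].$$
On $[0,\infty)$ this function is finite, convex, increasing and unbounded. By spherical symmetry, $P_U$ has density $\ell(\|\Pi_Uy\|)$ with respect to $\mathcal N(0,I_p)$. The law of $\chi_{d+r}$ has density $t^r/\mathbb E\chi_d^r$ with respect to that of $\chi_d$. Hence
$$\mathbb E\,\ell(\chi_m)=M_r. \tag{1}$$
The cost of a finite family is $S(\mathcal T)=\mathbb E\,\ell(\max_{X\in\mathcal T}\|\Pi_Xg\|)$. The next lemma needs a cost bound only for small subfamilies.

**Lemma 2.** *For every $M<M_r$ there are $L\in\mathbb N$ and $\eta_0\in(0,1)$ with the following property. Let $\mathcal U$ be a family of $d$-dimensional subspaces of a Euclidean space of any dimension at least $m$. Suppose that $S(\mathcal T)\le M$ for all nonempty $\mathcal T\subseteq\mathcal U$ with $|\mathcal T|\le L$. Then some $(m-1)$-dimensional subspace $W'$ satisfies $\|\Pi_{W'}v\|\ge\eta_0$ for all unit $v\in\bigcup\mathcal U$.*

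The cells of Step 3 measure this cost, and a stronger signal only helps in that test.

**Lemma 3.** *For every finite family, $\sum_{X\in\mathcal T}P_X(C_X^{\mathcal T})=S(\mathcal T)$. If $\xi$ is an admissible signal in $X\in\mathcal T$, then $\Pr(\xi+n\in C_X^{\mathcal T})\ge P_X(C_X^{\mathcal T})$.*

The last lemma makes the search polynomial.

**Lemma 4.** *For every $\delta\in(0,1)$ and $\alpha>0$, there are $\nu,B,\tau,C$, independent of $p$, with the following property. Step 1 makes at most $b$ updates, and $\dim V\le\max(m,B/\tau^2)$. For every admissible signal and $b\ge p^C/\kappa$, we have $\|\Pi_{V^\perp}\Pi_U\|\le\delta$ with probability at least $1-\kappa/2$.*

## 6 Numerical Values

The table evaluates the E.V. threshold for isotropic Gaussian signals with $k=d$. Its last row uses the values of $s$ and $d$ from the simulations in [1].

| | $d=1$ | $d=3$ | $d=5$ |
|---|---|---|---|
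| $s=0.5$ | 10.6% | 28.4% | 42.8% |
| $s=1$ | 29.3% | 64.6% | 82.3% |
| $s=2$ | 55.3% | 91.1% | 98.2% |

The threshold equals 50% only when $s^2=4^{1/d}-1$.

## 7 Conclusions

For isotropic signals and unrestricted outliers, the optimal breakdown point of each principal angle is given by a ratio of two moments. With the other parameters fixed and bounds on the signal size supplied, every smaller fraction can be tolerated in polynomial time. We leave open the exact E.V. threshold for unequal singular values, and whether the threshold can be approached at a practical computational cost.

---

# Supplementary Material

## A Technical Facts

We use two standard results; see [17].

**Sudakov's inequality.** If the points of a finite set $J$ are pairwise at distance at least $\gamma$, then $\mathbb E\max_{v\in J}v^Tg\ge c\gamma\sqrt{\log|J|}$, with $c>0$ absolute.

**Uniform convergence.** Fix $L$ and $\epsilon_0>0$. Intersections of at most $L$ sets $\{q>0\}$, with $q$ a polynomial of degree at most two, form a class of VC dimension $O_L(p^2)$. Given at least $C_{L,\epsilon_0}(p^2+\log(1/\kappa))$ i.i.d. points, with probability at least $1-\kappa/4$ every such set has empirical frequency within $\epsilon_0$ of its probability.

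## B Proof of Lemma 1

Write $N=N_K$ and $u(t)=N(g+tw)$. Almost surely $N(w)>0$, so $u$ is convex, Lipschitz, and tends to infinity in both directions. Fix $a>0$. The function $e^{-au^2/2}$ rises from $0$ to $e^{-a\rho^2/2}$ and then falls to $0$. Computing its total variation gives
$$e^{-a\rho^2/2}=\frac a2\int_{\mathbb R}u\,|u'|\,e^{-au^2/2}\,dt. \tag{2}$$

Fix $t$ and put $c=\sqrt{1+t^2}$. The vectors $g_1=(g+tw)/c$ and $g_2=(w-tg)/c$ are independent standard Gaussians, and $w=(tg_1+g_2)/c$.

Almost surely $N$ is differentiable at $g_1$. Its gradient there lies in $K\cup-K$, so it is a unit vector, and $g_1^T\nabla N(g_1)=N(g_1)$. By homogeneity,
$$u(t)=cN(g_1),\qquad u'(t)=\frac{tN(g_1)+g_2^T\nabla N(g_1)}{c}.$$
The variable $g_2^T\nabla N(g_1)$ is standard normal and independent of $g_1$.

Let $Y=N(g)$, which is almost surely positive. Take expectations in (2), use Tonelli's theorem, and substitute $\theta=tY$:
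$$
\begin{aligned}
\mathbb Ee^{-a\rho^2/2}
&=\frac a2\,\mathbb E\int Y\,|tY+\zeta|\,e^{-a(1+t^2)Y^2/2}\,dt\\
&=\frac a2\,\mathbb Ee^{-aY^2/2}\int\mathbb E|\theta+\zeta|\,e^{-a\theta^2/2}\,d\theta .
\end{aligned}
$$
The last integral equals $\sqrt{2\pi/a}\;\mathbb E|\mathcal N(0,1+1/a)|=2\sqrt{1+a}/a$. Since $\mathbb Ee^{-a\zeta^2/2}=(1+a)^{-1/2}$, we obtain
$$\mathbb Ee^{-a(\rho^2+\zeta^2)/2}=\mathbb Ee^{-aY^2/2}\qquad\text{for all }a>0.$$
Uniqueness of Laplace transforms proves the lemma. ∎

## C Proof of Theorem 2

If $v\in K\cap w^\perp$, then $|v^T(g+tw)|=|v^Tg|$ for all $t$. Thus, in Lemma 1,
$$\rho\ge N_{K\cap w^\perp}(g). \tag{3}$$
Let $K_j=K\cap w_1^\perp\cap\dots\cap w_j^\perp$. Take further independent standard normals $\zeta_l$, and put
$$Z_j=N_{K_j}(g)^2+\sum_{l\le\min(j,D)}\zeta_l^2 .$$
By compactness, $N_{K_j}(g)$ and the indicator of $K_j\neq\emptyset$ are upper semicontinuous in $(g,w_1,\dots,w_j)$. So $Z_j$ is measurable.

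Condition on $w_1,\dots,w_j$ and $\zeta_1,\dots,\zeta_j$. If $K_j$ is empty, then $Z_{j+1}=Z_j$. Otherwise, Lemma 1 and (3), applied to $K_j$, show that $Z_j$ stochastically dominates $Z_{j+1}$.

Almost surely $D\le p$. Hence $Z_0=N_K(g)^2$ stochastically dominates $Z_p=\sum_{l\le D}\zeta_l^2$, where $D$ is independent of the $\zeta_l$. This is the stated inequality. If $K$ meets every subspace of codimension $m-1$, then $D\ge m$. ∎

## D Proof of Corollary 1

(a) Let $R_0$ be the infimum of the circumradii of the sections. If $R_0>0$, then $K=S^{p-1}\cap R_0^{-1}\mathcal B$ meets every subspace of codimension $m-1$. Theorem 2 gives $\mathbb E\max_{v\in\mathcal B}v^Tg\ge R_0\,\mathbb E\chi_m$, which is also true when $R_0=0$.

It remains to see that the infimum is attained. If $\dim\mathcal B\le m-1$, some section is $\{0\}$. Otherwise it suffices to consider subspaces of codimension $m-1$ in the span of $\mathcal B$. There the gauge of $\mathcal B$ is a norm, so the circumradius is continuous on a compact Grassmannian.

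(b) We use induction on $m$. For $m=1$, the set $K$ contains an antipodal pair.

Let $m\ge2$, and let $\theta$ be the angular distance from $g/\|g\|$ to $K$. Then $N_K(g)=\|g\|\cos\theta$. Put $g'=\Pi_{w^\perp}g$ and write $\rho=\|g'\|\cos\theta'$ with $\theta'\in[0,\pi/2]$. The angle $\theta'$ depends only on $w$ and $g'/\|g'\|$.

The variables $Z=\|g'\|^2+\zeta^2\sim\chi_p^2$, $\beta=\|g'\|^2/Z$ and $\theta'$ are independent. Lemma 1 reads
$$\|g\|^2\cos^2\theta\overset d=Z\,(1-\beta\sin^2\theta').$$
Divide the moments of both sides by those of $\chi_p^2$. Bounded laws are determined by their moments, so $\sin^2\theta\overset d=\beta\sin^2\theta'$.

By (3), $\theta'$ is at most the distance from $g'/\|g'\|$ to $K\cap w^\perp$, with equality when $K$ is a great subsphere. The set $K\cap w^\perp$ meets every subspace of codimension $m-2$ in $w^\perp$. The induction hypothesis therefore shows that $\theta$ is stochastically no larger than for $S^{m-1}$. ∎

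## E Proof of Lemma 2

*Constants.* By (1) and monotone convergence, choose $\gamma\in(0,1/4)$ and $\Lambda>0$ such that
$$\varphi(t)=\min\big\{\Lambda,\ \ell\big(((1-2\gamma)t-\gamma)_+\big)\big\}$$
satisfies $\mathbb E\varphi(\chi_m)>M+\gamma$. Choose an integer $q$ with $\ell(c\gamma\sqrt{\log q})>M$, where $c$ is Sudakov's constant. Choose $0<\eta_0\le\gamma/2$ with
$$\Lambda\Pr(2\eta_0\chi_{q+m}>\gamma)\le\gamma .$$
Put $L=\lceil(3/\eta_0)^{q+m}\rceil$, so that $L\ge q$.

*Reduction to bounded dimension.* Let $K$ be the set of unit vectors in $\bigcup\mathcal U$, which we may assume is nonempty. The hypothesis gives
$$\mathbb E\,\ell(N_J(g))\le M\qquad\text{for all }J\subseteq K\text{ with }1\le|J|\le L. \tag{4}$$
By Sudakov's and Jensen's inequalities, $K$ has no $\gamma$-separated subset of size $q$. Take the span of a maximal separated subset, and enlarge it if necessary. This gives a subspace $F$ with $m\le\dim F\le q+m$ and $\|\Pi_Fv\|\ge1-\gamma$ for all $v\in K$.

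By the volume bound for nets, there is $J\subseteq K$ with $|J|\le L$ such that $\Pi_FJ$ is an $\eta_0$-net of $\Pi_FK$.

*Application of Theorem 2.* Suppose the conclusion fails. For each $(m-1)$-dimensional $W'\subset F$, choose $v\in K$ with $\|\Pi_{W'}v\|<\eta_0$. The vector $u=\Pi_Fv-\Pi_{W'}v$ lies in $F\cap W'^\perp$, has norm at least $1-2\gamma$, and is within $2\eta_0$ of $\Pi_FJ$.

Let $K'$ be the closure of the set of these vectors $u/\|u\|$. It meets every subspace of codimension $m-1$ in $F$, and
$$N_J(y)\ge(1-2\gamma)N_{K'}(y)-2\eta_0\|y\|\qquad\text{for }y\in F.$$
The function $\ell\circ N_J$ is convex. Conditional Jensen's inequality, the choice of $\eta_0$, and Theorem 2 in $F$ give
$$
\begin{aligned}
\mathbb E\,\ell(N_J(g))&\ge\mathbb E\,\ell(N_J(\Pi_Fg))\\
&\ge\mathbb E\varphi(N_{K'}(\Pi_Fg))-\gamma\\
&\ge\mathbb E\varphi(\chi_m)-\gamma>M .
\end{aligned}
$$
This contradicts (4). ∎

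## F Proof of Lemma 3

Ties between distinct subspaces lie in the zero sets of nonzero quadratic forms. The cells therefore partition $\mathbb R^p$ up to a null set. Integrating $\ell(\|\Pi_Xy\|)$ over each cell against the Gaussian measure gives the identity.

Write $y=tv+e$, where $t=\|\Pi_Xy\|$, $v\in X$ is a unit vector, and $e\perp X$. If $y\in C_X^{\mathcal T}$ and $a\ge0$, then for every other $X'\in\mathcal T$,
$$\|\Pi_{X'}(y+av)\|\le\|\Pi_{X'}y\|+a<t+a=\|\Pi_X(y+av)\|.$$
So the indicator of the cell is nondecreasing in $t$.

For $y=\xi+n$, the variables $t,v,e$ are independent, $v$ is uniform, and $e$ is standard Gaussian in $X^\perp$. Given $\xi$, the variable $t^2$ is noncentral chi-square with parameter $\|\xi\|^2$. This law is stochastically increasing in its parameter. Since $\|\xi\|$ dominates $s\|x\|$, the inequality follows. ∎

## G Proof of Lemma 4

*Constants.* Choose $\nu\ge1$ with $1+\nu\delta^2s^2>4/\alpha$, and let $\psi(t)=t^{2\nu}/(2\nu-1)!!$. For a standard normal $\zeta$, the binomial expansion gives $\mathbb E\psi(a+\zeta)\ge1+\nu a^2$. Hence there is $\Lambda\ge1$ such that $\psi_\Lambda=\min(\psi,\Lambda)$ satisfies
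$$\mathbb E\psi_\Lambda(\delta sx_1+\zeta)\ge4/\alpha. \tag{5}$$
Expand $\psi=1+\sum_{l=1}^{2\nu}a_lh_l$, and set
$$\tau=\Big(\sum_l|a_l|\Big)^{-1},\qquad R^2=4\Lambda d(1+\bar s^2),\qquad B=4\Lambda e^{R^2/2}.$$

*Good events.* Let $G$ index the authentic points, and let $G'\subseteq G$ index those with $\|\Pi_Uy_j\|\le R$. Assume uniform convergence on the authentic points with $\epsilon_0=1/(4\Lambda)$. Markov's inequality gives $\Pr(\|\Pi_Uz\|>R)\le1/(4\Lambda)$, so $|G\setminus G'|\le b/(2\Lambda)$.

The density of $z$ with respect to the standard Gaussian is $\mathbb E_\xi\, e^{\xi^Ty-\|\xi\|^2/2}\le e^{\|\Pi_Uy\|^2/2}$. Thus the random matrix $\mathbf 1\{\|\Pi_Uz\|\le R\}H(z)H(z)^T$ has mean at most $e^{R^2/2}I$. Its expected squared Frobenius norm is at most $e^{R^2/2}\mathbb E\|H(g)\|^4\le p^{O(1)}$. For $b\ge p^C/\kappa$, Chebyshev's inequality gives, with probability at least $1-\kappa/4$,
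$$\frac1b\sum_{j\in G'}H(y_j)H(y_j)^T\preceq2e^{R^2/2}I. \tag{6}$$

*Step 1.* Each update sets a positive weight to zero, so there are at most $b$ updates. An update removes total weight greater than $bB/\sigma_{\max}$. By (6), at most $2be^{R^2/2}/\sigma_{\max}$ of it comes from $G'$, which is a share of at most $1/(2\Lambda)$. All updates together remove weight at most $b$. Including the points of $G\setminus G'$, the final weights satisfy
$$\sum_{j\in G}(1-\omega_j)\le b/\Lambda. \tag{7}$$

*Step 2.* The stopping rule and Cauchy–Schwarz give $\sum_l\|\bar H_l\|_F^2\le B$. This proves the bound on $\dim V$.

Let $u\perp V$ be a unit vector. For $1\le l\le2\nu$, we have $|\frac1b\sum_j\omega_jh_l(u^Ty_j)|\le\|u^T\bar H_l\|\le\tau$. Therefore
$$\frac1b\sum_j\omega_j\psi(u^Ty_j)\le2. \tag{8}$$

Suppose that $\|\Pi_Uu\|>\delta$. By admissibility, $|u^Tz|$ stochastically dominates $|\delta sx_1+\zeta|$. The superlevel sets of $\psi_\Lambda(u^Ty)$ are quadratic sets, so its average over $G$ is within $\Lambda\epsilon_0=1/4$ of its mean. Now (5) and (7) give
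$$\frac1b\sum_j\omega_j\psi(u^Ty_j)\ge\alpha\Big(\frac4\alpha-\frac14\Big)-1>2 .$$
This contradicts (8). Hence $\|\Pi_{V^\perp}\Pi_U\|\le\delta$. ∎

## H Proof of Theorem 1

**Part (a).** Fix an $m$-dimensional subspace $F$. Let $Q$ have density $\ell(\|\Pi_Fy\|)/M_r$ with respect to $\mathcal N(0,I_p)$. By (1), $Q$ is a probability law. For every $d$-dimensional $U\subset F$, monotonicity of $\ell$ gives $Q\ge P_U/M_r$. Thus
$$Q=(1-\lambda^*)P_U+\lambda^*R_U$$
for some probability law $R_U$.

By Hoeffding's inequality, a sample from $Q^{\otimes T}$ includes at least $(1-\lambda)T$ draws from $P_U$, except with probability at most $e^{-2(\lambda-\lambda^*)^2T}$. Designate the first $\lceil(1-\lambda)T\rceil$ of them as authentic. On the exceptional event, replace outliers by fresh authentic points. For every $U\subset F$, this gives a $\lambda$-contaminated sample whose law is within $e^{-2(\lambda-\lambda^*)^2T}$ of $Q^{\otimes T}$ in total variation.

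Every output $W$ satisfies $\dim(F\cap W^\perp)\ge m-k=d-i+1$. Some $d$-dimensional $U\subset F$ therefore contains $d-i+1$ independent directions orthogonal to $W$, and has $c_i=0$.

Fix a finite $\eta$-net of the $d$-dimensional subspaces of $F$, and let $\pi_\eta$ be the reciprocal of its size. Singular values are 1-Lipschitz in operator norm, so every $W$ has $c_i\le\eta$ for some member of the net. Under $Q^{\otimes T}$, one fixed member has this property with probability at least $\pi_\eta$. Passing to its contaminated sample proves (a).

**Part (b).** Since $\alpha M_r>1$, fix $M\in(1/\alpha,M_r)$. Take $L$ and $\eta_0$ from Lemma 2, and set
$$\epsilon=\frac{\alpha M-1}{L},\qquad \delta=\min\Big\{\frac{\eta_0}{8},\ \frac{\epsilon}{6\bar s\sqrt d}\Big\}.$$
Take $\nu,B,\tau$ from Lemma 4. For large enough $C$, with probability at least $1-\kappa$, the conclusion of Lemma 4 holds and the authentic points satisfy uniform convergence with parameters $L$ and $\epsilon/2$. We work on this event.

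*A subspace near $U$ is accepted.* The subspace $\Pi_VU$ has dimension $d$ and is within $\delta$ of $U$. So some $X\in\mathcal G$ is within $2\delta$ of $U$. Matching principal vectors gives a linear isometry $O:U\to X$ with
$$\|Ov-v\|\le3\delta\|v\|. \tag{9}$$
Two unit-covariance Gaussians have total variation distance at most the distance between their means. The laws of $\xi+n$ and $O\xi+n$ are therefore within $3\delta\bar s\sqrt d\le\epsilon/2$.

The signal $O\xi$ is admissible in $X$. By Lemma 3 and uniform convergence, each cell tested for $X$ contains a fraction at least $\alpha(P_X(C_X^{\mathcal T})-\epsilon)$ of the batch. Hence $X$ is accepted.

*One subspace overlaps all accepted subspaces.* Let $\mathcal T$ consist of at most $L$ accepted subspaces. Their cells are disjoint. Summing the acceptance inequalities and applying Lemma 3 gives
$$1\ge\alpha S(\mathcal T)-L\epsilon,$$
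that is, $S(\mathcal T)\le M$. Lemma 2 applies inside $V$, so the net search in Step 4 attains a value of at least $\eta_0-\delta$. By (9),
$$\|\Pi_{W'}v\|\ge\eta_0-4\delta\ge\eta_0/2\qquad\text{for every unit }v\in U.$$

*The output retains $i$ directions.* The subspace $W$ has codimension $m-1-k=d-i$ in $W'$. Hence $\{v\in U:\Pi_{W'}v\in W\}$ has dimension at least $i$. On this subspace $\Pi_Wv=\Pi_{W'}v$. The min–max principle gives $c_i\ge\eta:=\eta_0/2$.

*Running time.* Steps 1 and 2 involve $O(b)$ eigendecompositions of matrices of size $p^{O(1)}$. Since $\dim V$ is bounded, the nets can be fixed in advance in coordinates on $V$. The numbers $P_X(C_X^{\mathcal T})$ then form a finite table independent of $p$ and of the data. After the batch is projected onto $V$, Steps 3 and 4 take $O(b)$ operations.

Parts (a) and (b) together give $\lambda^*_{k,i}=1-1/M_r$. ∎
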